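# Linear Convergence and Minimax Sample Complexity for REPS

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative entropy policy search (REPS) computes a policy by minimizing the dual of a KL-regularized linear program. Pacchiano, Lee, Bartlett and Nachum (2021) showed that first-order methods on this dual reach an $\epsilon$-optimal regularized policy with $O(1/\epsilon)$ exact gradients or $\widetilde O(1/\epsilon^4)$ samples, provided that every policy visits every state. We remove this condition and improve both bounds. Consider $S$ states, effective horizon $H$, inverse temperature $\eta$, and a reference distribution bounded below by $\beta$. With known dynamics, a preconditioned accelerated method converges linearly, at the cost of $\widetilde O(H)$ gradient evaluations. The dependence on $S$, $\eta$, $\beta$ and $\epsilon$ is polylogarithmic. With plug-in gradients, the same method needs $\widetilde O\big(H(\eta+S/\eta)/(\beta\epsilon)\big)$ samples. A matching lower bound shows that its error is minimax optimal, up to logarithms, at every temperature.

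## 1. Introduction

REPS (Peters et al., 2010) maximizes return minus the KL divergence between a policy's state-action visitation distribution and a reference distribution. Convex duality turns this into the minimization of a log-sum-exp function of one value per state. The policy is then a softmax of the advantages.

Pacchiano et al. (2021) analyzed what happens when a gradient method carries out this minimization. Their results leave two questions.

The first is computational. Their iteration bound is polynomial in the number of states, in $\eta$ and in $1/\epsilon$. They ask whether working in the regularized dual is inherently slower than saddle-point optimization, which has rate $O(1/\epsilon)$.

The second is statistical. Their sample bounds scale as $\epsilon^{-4}$ for the regularized objective and $\epsilon^{-8}$ for the return, with no lower bound. The theory of soft Bellman equations does not settle the matter. REPS also penalizes the *state* distribution, so the effective reward at a state depends on the flow into it from the whole MDP.

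This paper answers both questions. The dual grows quadratically in a norm weighted by the optimal visitation distribution, and a method that tracks this norm converges linearly. On the statistical side we determine the minimax rate. It contains a term proportional to $S/\eta$, which is the cost of learning the state distribution.

## 2. Related Work

Zimin and Neu (2013) and Neu et al. (2017) study iterated REPS with exact solves. Bas-Serrano et al. (2021) treat inexact solves of a $Q$-function variant. Bas-Serrano and Neu (2020) and Jin and Sidford (2020) solve the unregularized Lagrangian at rates polynomial in $1/\epsilon$. The closest work is Pacchiano et al. (2021), whose objective and sampling model we use. We know of no better first-order or sample guarantee for that objective.

Much more is known when the penalty involves only action distributions. There are linearly convergent methods (Cen et al., 2022) and $1/\epsilon$ sample bounds (Tiapkin et al., 2023; Ji et al., 2026; Hao et al., 2026). For the entropy of the visitation distribution, Tiapkin et al. (2023) obtain a $1/\epsilon^2$ rate in the online episodic setting.

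Our solver uses the area-convex regularizer of Sherman (2017), in the form given by Jambulapati et al. (2019). Jambulapati and Tian (2023) removed the high-accuracy inner solves from Sherman's method. Jambulapati et al. (2022) obtained high accuracy when both players are regularized. The value variable in REPS is not regularized, and Lemma 2 supplies the missing curvature. Our analysis treats acceleration as optimistic play in a game, following Rakhlin and Sridharan (2013) and Wang and Abernethy (2018).

For unregularized MDPs, plug-in planning is minimax optimal (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020; Zurek and Chen, 2026). We borrow the total-variance argument of Azar et al. and the leave-one-out principle of Agarwal et al. Their absorbing-state construction relies on the Bellman equation, so we replace it with a convexity argument (Lemma 5).

## 3. Contributions

Write $H=1/(1-\gamma)$. None of our theorems assumes a lower bound on state visitation.

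1. With known dynamics, we find an $\epsilon$-optimal regularized policy at the cost of $O\big(H\log^2\frac{H(\eta+1/\eta)}{\beta\epsilon}\big)$ gradients, and an $\epsilon$-optimal policy at the cost of $O\big(H\log^2\frac{2H}{\beta\epsilon}\big)$ (Theorem 1). The bounds of Pacchiano et al. are $\widetilde O(\eta S^{3/2}H^2/\epsilon)$ for $\eta\ge1$, and $\widetilde O(S^{3/2}H^2/\epsilon^2)$.

2. With $N$ samples and $n=\beta N\ge H$, the regularized suboptimality is $\widetilde O(\mathcal R)$ (Theorem 2), where
$$\mathcal R=\min\left\{\Big(\eta+\frac S\eta\Big)\frac Hn,\ \sqrt{\frac Hn}+\frac1\eta\right\}.$$
An $\epsilon$-optimal policy takes $\widetilde O(H^3/(\beta\epsilon^2))$ samples, compared with their $\widetilde O(H^8/(\beta^2\epsilon^8))$.

3. Every learner has worst-case regularized suboptimality $\Omega(\mathcal R)$ (Theorem 3).

The advance over the wider literature concerns the regularized objective. For the unregularized return, our bounds bring REPS level, up to logarithms, with value iteration and with the known minimax sample rate. They do not improve on those.

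## 4. Background

### 4.1 RL as an LP

The MDP has $S$ states, $A$ actions, transition rows $P_{sa}$, known rewards $r$, a known initial distribution $\mu$, and discount $\gamma\in(0,1)$. For a stationary policy $\pi$, a subscript $\pi$ denotes averaging over $a\sim\pi(\cdot|s)$. Thus $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. A policy is **$\epsilon$-optimal** if $\|V^*-V^\pi\|_\infty\le\epsilon$.

Let $\lambda^\pi$ be the normalized discounted state-action visitation distribution, and let $\nu^\pi$ be its state marginal. Define
$$(Gu)_{sa}=\gamma P_{sa}u-u_s,\qquad (G_+u)_{sa}=\gamma P_{sa}u+u_s .$$
The visitation distributions are exactly the vectors $\lambda\ge0$ with $(1-\gamma)\mu+G^\top\lambda=0$. Each such $\lambda$ is generated by the policy $\pi(a|s)\propto\lambda_{sa}$ (Puterman, 1994).

Scalar functions and inequalities act entrywise on vectors. For nonnegative vectors we set
$$\mathrm{KL}(p\|p')=\sum\big(p\log(p/p')-p+p'\big),\qquad h(p,p')=\|\sqrt p-\sqrt{p'}\|_2,$$
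so that $h^2\le\mathrm{KL}$. We write $\phi(y)=e^y-1-y$, and $\mathrm{Var}_Q(y)=Q(y^2)-(Qy)^2$ for a stochastic row or matrix $Q$. The symbols $C$ and $\lesssim$ hide absolute constants.

### 4.2 Regularized Policy Search

Fix a reference distribution $q$ on state-action pairs and a number $\eta>0$. The REPS objective is
$$J(\pi)=\langle\lambda^\pi,r\rangle-\tfrac1\eta\mathrm{KL}(\lambda^\pi\|q),\qquad J^*=\max_\pi J(\pi).$$
We call $\pi$ an **$\epsilon$-optimal regularized policy** if $J^*-J(\pi)\le\epsilon$. Two assumptions hold throughout.

**Assumption 1.** $r_{sa}\in[0,1]$ for all $s,a$.

**Assumption 2.** $q_{sa}\ge\beta>0$ for all $s,a$. In particular $SA\le1/\beta$.

Put $c=\eta r+\log q$ and
$$\lambda(u)=\exp(c+Gu),\qquad F(u)=(1-\gamma)\langle\mu,u\rangle+\sum_{s,a}\lambda(u)_{sa}.$$
Let $\pi(u)$ be the policy proportional to $\lambda(u)$. Then $\pi(\eta v)$ is the usual REPS policy of a value vector $v$. The usual log-sum-exp dual is $J_D(v)=\eta^{-1}\min_{y\in\mathbb R}F(\eta v+y\mathbf 1)$, so minimizing $F$ also minimizes $J_D$.

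A **pass** consists of one product with $P$, one product with $P^\top$, and $O(SA)$ exact scalar operations. This is the cost of one gradient of $F$ or $J_D$.

## 5. Relative Entropy Policy Search

### 5.1 Structural results for the REPS objective

Some of our lemmas use the following condition.

**Condition $(\rho)$.** $\nu^\pi_s\ge\rho>0$ for every policy $\pi$ and state $s$.

Pacchiano et al. assume this condition. Our algorithm enforces it by perturbing $\mu$.

**Lemma 1.** *Under Condition $(\rho)$, $F$ has a minimizer $u^*$, and $\lambda^*=\lambda(u^*)$ is the visitation distribution of $\pi^*=\pi(u^*)$. For all $u$ and $\pi$,*
$$\mathrm{gap}(u):=F(u)-F(u^*)=\mathrm{KL}(\lambda^*\|\lambda(u)),\qquad \eta\,(J^*-J(\pi))=\mathrm{KL}(\lambda^\pi\|\lambda^*),\tag{1}$$
$$\eta r_\pi-\log\tfrac1\beta+\gamma P_\pi u^*\ \le\ u^*\ \le\ \eta r_{\pi^*}+\log\tfrac1\rho+\gamma P_{\pi^*}u^*,\tag{2}$$
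$$\eta V^*-H\log\tfrac1\beta\ \le\ u^*\ \le\ \eta V^{\pi^*}+H\log\tfrac1\rho.\tag{3}$$

Write $\nu^*=\nu^{\pi^*}$. The constant in the next bound involves neither $S$ nor $\eta$.

**Lemma 2 (Quadratic growth).** *Under Condition $(\rho)$, if $B\ge H$ and $\|u-u^*\|_\infty\le B$, then*
$$\langle\nu^*,(u-u^*)^2\rangle\le12HB\,\mathrm{gap}(u).$$

**Lemma 3 (Continuity).** *For $\omega\in(0,\frac12]$, let $\Gamma(\omega)=\omega\big(1+\frac1\eta\log\frac e{\beta\omega}\big)$. Moving $\mu$ by at most $\omega$ in total variation changes $J(\pi)$ by at most $\Gamma(\omega)$. Moving each $\pi(\cdot|s)$ by at most $\omega/H$ changes $J(\pi)$ by at most $\Gamma(\omega)$, and each entry of $V^\pi$ by at most $H\omega$.*

The proofs are in Appendix A.

### 5.2 Convergence rates

The solver runs in epochs. Each epoch works inside an axis-parallel cube $\mathcal U\subset\mathbb R^S$ of integer side $B$. Put $\psi(z)=G_+(z^2)/B$.

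> **Algorithm 1 (Accelerated epoch).**
> **Input:** $\mathcal U$ and $x\in\mathcal U$. Set $K=100B$, $T=400B$, $K_t=K+t$ and $z_0=Y_0=0$.
>
> For $t=1,\dots,T$:
> $$\begin{aligned}\lambda_t&=\lambda\Big(x+\frac{Y_{t-1}+z_{t-1}}{K_t}\Big)\exp\Big(-\frac{\psi(z_{t-1})}{K_t}\Big),\qquad g_t=(1-\gamma)\mu+G^\top\lambda_t,\\ z_t&=\arg\min_{z\in\mathcal U-x}\ \langle g_1+\dots+g_t,z\rangle+\langle\lambda_t,\psi(z)\rangle,\qquad Y_t=Y_{t-1}+z_t.\end{aligned}$$
> **Output:** $x^+=x+Y_T/K_T$.

The vector $g_t$ is a gradient of $F$ at an extrapolated point, with $q$ reweighted by factors in $[e^{-1/50},1]$. The minimizer $z_t$ is obtained by clipping $-B(g_1+\dots+g_t)/(2G_+^\top\lambda_t)$ coordinatewise. The two products with $P$ in $\lambda_t$ combine into one, so an iteration takes one pass. Only vectors in $\mathbb R^S$ are carried between iterations.

**Lemma 4.** *Under Condition $(\rho)$, if $u^*\in\mathcal U$ and $B\ge H$, then $x^+\in\mathcal U$ and $\mathrm{gap}(x^+)\le\frac12\mathrm{gap}(x)$.*

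The proof is in Appendix B. It remains to find a cube whose side does not grow with $\eta$. Soft value iteration provides one.

> **Algorithm 2 (REPS solver).**
> **Input:** $\eta>0$ and $\omega\in(0,\frac12]$.
> 1. Replace $\mu$ by $(1-\omega)\mu+\omega\mathbf 1/S$. Set $\rho=\omega/(HS)$ and $B=2\lceil H\log(e/\rho)\rceil$.
> 2. Starting from $u=0$, apply $u_s\leftarrow u_s+\log\sum_a\lambda(u)_{sa}$ simultaneously at all states, $\lceil H\log(e+\eta+\log\frac1\beta)\rceil$ times.
> 3. Fix $\mathcal U=u+[-B/2,B/2]^S$. Update $u$ by Algorithm 1, $\lceil\log_2(36/\rho^5)\rceil$ times.
>
> **Output:** $\pi(u)$.

**Theorem 1.** *Algorithm 2 makes $O\big(H\log^2\frac{HS}\omega+H\log(e+\eta+\log\frac1\beta)\big)$ passes. For the original $\mu$, its output $\pi$ satisfies*
$$J^*-J(\pi)\le3\Gamma(\omega),\qquad \|V^*-V^\pi\|_\infty\le H\omega+\frac H\eta\log\frac{HS}{\beta\omega}.$$
*In particular, let $\epsilon\in(0,1]$.*

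1. *For any $\eta>0$, the choice $\omega=(\beta\epsilon\min\{1,\eta\}/12)^2$ gives an $\epsilon$-optimal regularized policy in $O\big(H\log^2\frac{H(\eta+1/\eta)}{\beta\epsilon}\big)$ passes.*
2. *The choices $\omega=\frac\epsilon{2H}$ and $\eta=\frac{2H}\epsilon\log\frac{HS}{\beta\omega}$ give an $\epsilon$-optimal policy in $O\big(H\log^2\frac{2H}{\beta\epsilon}\big)$ passes.*

**Remark 1.** The reweighting is needed only for acceleration. The update $x\leftarrow x+z_1/(2B)$ is a diagonally preconditioned, clipped step along the exact gradient $\nabla F(x)$. Under the hypotheses of Lemma 4, it multiplies the gap by at most $1-1/(416B^2)$.

The theorem and the remark are proved in Appendix B.

## 6. Stochastic Gradients

Now $P$ and $q$ are unknown. We observe $N$ independent triples $(s,a,s')$ with $(s,a)\sim q$ and $s'\sim P_{sa}$. Like Pacchiano et al., we use plug-in gradients and allow samples to be reused.

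> **Algorithm 3 (Plug-in REPS).** Form the empirical distributions $\hat q$ and $\hat P$. If some pair is unseen, output the uniform policy. Otherwise run Algorithm 2 on $(\hat P,\hat q)$, with $\omega=1/N$ and with $\min\hat q$ in place of $\beta$. Call the output $\pi_N$.

Each pass costs $O(N)$ operations. Assume $n=\beta N\ge H$, fix $\delta\in(0,1)$, and set
$$L=\log\frac{eN}\delta,\qquad\alpha=\sqrt{\frac{HL}n},\qquad b=\eta+4L,\qquad W=Hb,\qquad\tau=\frac\alpha W.$$
Let $\hat F$ be the empirical objective with the perturbed $\mu$. Let $\hat u$ be its minimizer and $\hat\pi$ the corresponding policy.

The main difficulty is that $\hat u$ depends on the samples used to evaluate $\hat P\hat u$. We need only an upper bound on $\hat P\hat u$, and minimizing $\hat F$ biases this quantity downward. The next lemma makes this precise.

**Lemma 5 (One-sided Bernstein inequality).** *There is an absolute constant $C_0\ge16$ such that, if $n\ge C_0HL$, then with probability at least $1-\delta/2$,*
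$$\gamma(\hat P_{\hat\pi}-P_{\hat\pi})\hat u\le\gamma\tau\,\mathrm{Var}_{P_{\hat\pi}}(\hat u)+C\alpha b .$$

**Theorem 2.** *Let $\eta>0$ and $n\ge H$. With probability at least $1-\delta$,*
$$J^*-J(\pi_N)\le CL^4\,\mathcal R,\qquad \|V^*-V^{\pi_N}\|_\infty\le CH\Big(\sqrt{\frac{HL}n}+\frac L\eta\Big).$$

Hence, for $\epsilon\le1$, $\widetilde O\big(H(\eta+S/\eta)/(\beta\epsilon)\big)$ samples give an $\epsilon$-optimal regularized policy. For $\epsilon\le H$ and any $\eta\ge2CHL/\epsilon$, $\widetilde O(H^3/(\beta\epsilon^2))$ samples give an $\epsilon$-optimal policy. The proofs are in Appendix C.

The rate $\mathcal R$ cannot be improved.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $A=2$, $S\ge5$, $\gamma\in[0.9,1)$, $0<\beta\le1/(2S)$, $\eta>0$ and $n\ge H$. For every learner, even one that knows $q$, there is an instance satisfying Assumptions 1 and 2 on which its output $\pi$ has $\mathbb E[J^*-J(\pi)]\ge c_0\mathcal R$.*

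The proof is in Appendix D. The loss never exceeds $1+\eta^{-1}\log(1/\beta)$, so Theorem 2 with $\delta=1/N$ gives the matching upper bound in expectation.

## 7. Conclusion

Working in the dual does not restrict REPS to sublinear rates. The regularized problem can be solved to high accuracy in $\widetilde O(H)$ passes, and the plug-in solution is minimax optimal up to logarithms. We have not proved a lower bound on the number of passes. The analysis is tabular, and the stochastic method stores its samples. Function approximation, a streaming method with the same rate, and the sharp logarithmic factors remain open.

## Appendix A. Geometry of the REPS objective

### A.1 Proof of Lemma 1

On the polytope of visitation distributions, $\langle\lambda,c+1-\log\lambda\rangle$ equals $\eta J+1$. The uniform policy gives a strictly positive feasible point, and $-y\log y$ has infinite slope at zero. The maximizer $\lambda^*$ is therefore strictly positive, and Lagrange multipliers give $u^*$ with $\log\lambda^*=c+Gu^*$.

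Since $(1-\gamma)\mu=-G^\top\lambda^*$,
$$F(u)-F(u^*)=\langle\lambda^*,\phi(G(u-u^*))\rangle=\mathrm{KL}(\lambda^*\|\lambda(u))\ge0.$$
Substituting $c=\log\lambda^*-Gu^*$ into $\eta J(\pi)=\langle\lambda^\pi,c-\log\lambda^\pi\rangle$ gives
$$\eta J(\pi)=(1-\gamma)\langle\mu,u^*\rangle-\mathrm{KL}(\lambda^\pi\|\lambda^*).$$
This proves (1).

For every pair, $u^*_s=\eta r_{sa}+\gamma P_{sa}u^*+\log(q_{sa}/\lambda^*_{sa})$. The last term is at least $\log\beta$. By Jensen's inequality, its average under $\pi^*(\cdot|s)$ is at most $\log(\sum_aq_{sa}/\nu^*_s)\le\log(1/\rho)$. This proves (2), and iterating (2) gives (3). ∎

### A.2 Proof of Lemma 2

Put $\Delta=u-u^*$, $y=\gamma P_{\pi^*}\Delta-\Delta$ and $X=\langle\nu^*,\Delta^2\rangle$. Jensen's inequality gives $\langle\nu^*,\phi(y)\rangle\le\mathrm{gap}(u)$.

We have $\gamma P_{\pi^*}^\top\nu^*\le\nu^*$ and $2\Delta\cdot P_{\pi^*}\Delta\le\Delta^2+P_{\pi^*}(\Delta^2)$. Hence $\gamma\langle\nu^*,\Delta\cdot P_{\pi^*}\Delta\rangle\le\frac{1+\gamma}2X$, which implies
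$$X\le2H\langle\nu^*,|\Delta||y|\rangle.$$

We now use $\phi(y)\ge\frac13\min\{y^2,|y|\}$. Where $|y|\le1$,
$$2H|\Delta||y|\le\Delta^2/2+2H^2y^2\le\Delta^2/2+6HB\phi(y).$$
Elsewhere $2H|\Delta||y|\le6HB\phi(y)$. Thus $X\le X/2+6HB\,\mathrm{gap}(u)$. ∎

### A.3 Proof of Lemma 3

A draw from $\lambda^\pi$ is the last pair of a trajectory whose length is an independent geometric variable of mean $H$. By coupling, either change moves $\lambda^\pi$ by at most $\omega$ in total variation. For a change of policy this holds from every initial state, which gives the claim about $V^\pi$.

The two visitation distributions can be written as $\lambda_i=(1-\omega)\sigma+\omega\sigma_i$ for $i=1,2$, where $\sigma,\sigma_1,\sigma_2$ are distributions. Their expected rewards differ by at most $\omega$. The quantity
$$(1-\omega)\mathrm{KL}(\sigma\|q)+\omega\mathrm{KL}(\sigma_i\|q)-\mathrm{KL}(\lambda_i\|q)$$
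is the mutual information between a draw from $\lambda_i$ and its mixture label. It therefore lies in $[0,\omega\log(e/\omega)]$. Since $0\le\mathrm{KL}(\sigma_i\|q)\le\log(1/\beta)$, the two values of $\mathrm{KL}(\lambda_i\|q)$ differ by at most $\omega\log\frac e{\beta\omega}$. ∎

## Appendix B. Convergence rates for REPS

### B.1 Proof of Lemma 4

Set $z_{-1}=0$, $z_{T+1}=z_T$ and $\lambda_0=\lambda(x)$. Write
$$d_t=z_t-z_{t-1},\qquad\psi_t=\psi(z_t),\qquad x_t=x+Y_t/K_t,\qquad z^*=u^*-x.$$
Each $x_t$ is a convex combination of points of $\mathcal U$. The vectors $z_t,d_t,z^*$ have sup norm at most $B$, so $\psi$ takes values in $[0,2B]$ on them. By Cauchy–Schwarz, $(G_+|z|)^2\le2B\psi(z)$ for every $z$.

**Step 1: stability.** For $0\le t\le T$,
$$\log\lambda_t=\log\lambda(x_t)-(Gd_t+\psi_{t-1})/K_t,$$
and the last term is at most $4B/K=0.04$ in absolute value. For $t\ge1$, the difference $x_t-x_{t-1}=(x+z_t-x_{t-1})/K_t$ has sup norm at most $0.01$. Therefore $|\log\lambda_t-\log\lambda_{t-1}|\le0.1$. In particular,
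$$\lambda_t\le\tfrac32\lambda_{t-1},\qquad\tfrac23\lambda_T\le\lambda(x^+)\le\tfrac32\lambda_T.\tag{4}$$

**Step 2: the weights.** Let
$$\ell(\lambda,z)=(1-\gamma)\langle\mu,x+z\rangle+\langle\lambda,\,c+G(x+z)+1-\log\lambda\rangle.$$
This function is affine in $z$, with slope $g_t$ at $\lambda=\lambda_t$. Its maximum over $\lambda\ge0$ is $F(x+z)$, attained at $\lambda(x+z)$. Define
$$Q_t(\lambda)=K\ell(\lambda,0)+\sum_{i=1}^t\ell(\lambda,z_i)-\langle\lambda,\psi_{t+1}\rangle=K_t\,\ell(\lambda,Y_t/K_t)-\langle\lambda,\psi_{t+1}\rangle.$$
The maximizer of $Q_t$ is $\lambda_t\exp(p_t/K_t)$, where $p_t=Gd_t-\psi_{t+1}+\psi_{t-1}$. Since $|p_t|\le4B\le K_t$ and $\phi(y)\le y^2$ on $[-1,1]$,
$$\max Q_t-Q_t(\lambda_t)=K_t\langle\lambda_t,\phi(p_t/K_t)\rangle\le\langle\lambda_t,p_t^2\rangle/K.$$

From $|\psi_t-\psi_{t-1}|\le2G_+|d_t|$ we get $|p_t|\le3G_+|d_t|+2G_+|d_{t+1}|$. Hence $p_t^2\le30B\psi(d_t)+20B\psi(d_{t+1})$. Put $D=\sum_{t=1}^T\langle\lambda_{t-1},\psi(d_t)\rangle$. Using (4) and $d_0=d_{T+1}=0$,
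$$\sum_{t=0}^T\langle\lambda_t,p_t^2\rangle/K\le65BD/K\le D.$$

We have $Q_0(\lambda_0)=KF(x)-\langle\lambda_0,\psi_1\rangle$. For $t\ge1$,
$$Q_t(\lambda_t)\le\max Q_{t-1}+\ell(\lambda_t,z_t)-\langle\lambda_t,\psi_{t+1}-\psi_t\rangle.$$
Summing these bounds gives
$$\max Q_T\le KF(x)+\sum_{t=1}^T\ell(\lambda_t,z_t)-\sum_{t=0}^T\langle\lambda_t,\psi_{t+1}-\psi_t\rangle+D.\tag{5}$$

**Step 3: the values.** Let $M_t(z)=\langle g_1+\dots+g_t,z\rangle+\langle\lambda_t,\psi(z)\rangle$ for $0\le t\le T$. This quadratic is minimized over $\mathcal U-x$ at $z_t$. On that set, therefore,
$$M_t(z)\ge M_t(z_t)+\langle\lambda_t,\psi(z-z_t)\rangle.\tag{6}$$
Applying (6) at time $t-1$ with $z=z_t$,
$$M_t(z_t)\ge M_{t-1}(z_{t-1})+\langle\lambda_{t-1},\psi(d_t)\rangle+\langle g_t,z_t\rangle+\langle\lambda_t-\lambda_{t-1},\psi_t\rangle.$$
Sum over $t$, use $M_0(z_0)=0$, and apply (6) at time $T$ with $z=z^*$. This gives
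$$\sum_{t=1}^T\langle g_t,z_t-z^*\rangle\le\langle\lambda_T,\psi(z^*)-\psi(z^*-z_T)\rangle-\sum_{t=1}^T\langle\lambda_t-\lambda_{t-1},\psi_t\rangle-D.\tag{7}$$

**Step 4: combining the bounds.** We have $\ell(\lambda_t,z_t)\le F(u^*)+\langle g_t,z_t-z^*\rangle$. Also
$$\sum_{t=0}^T\langle\lambda_t,\psi_{t+1}-\psi_t\rangle+\sum_{t=1}^T\langle\lambda_t-\lambda_{t-1},\psi_t\rangle=\langle\lambda_T,\psi_T\rangle.$$
Thus (5) and (7) give
$$\max Q_T\le KF(x)+TF(u^*)+\langle\lambda_T,\psi(z^*)-\psi(z^*-z_T)-\psi_T\rangle.$$
Because $2z^*z_T\le2(z^*)^2+z_T^2/2$, the last term is at most $\langle\lambda_T,2\psi(z^*)-\frac32\psi_T\rangle$.

Evaluating $Q_T$ at $\lambda(x^+)$ and using (4) gives $\max Q_T\ge K_TF(x^+)-\frac32\langle\lambda_T,\psi_T\rangle$. With (4) once more,
$$K_T\,\mathrm{gap}(x^+)\le K\,\mathrm{gap}(x)+3\langle\lambda(x^+),\psi(z^*)\rangle.$$

Since $G_+^\top\lambda^*\le2\nu^*$, Lemma 2 gives $\langle\lambda^*,\psi(z^*)\rangle\le24B\,\mathrm{gap}(x)$. For any $u$ we have $\lambda(u)\le2\lambda^*+2(\sqrt{\lambda(u)}-\sqrt{\lambda^*})^2$. By (1), it follows that
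$$\langle\lambda(u),\psi(z^*)\rangle\le48B\,\mathrm{gap}(x)+4B\,\mathrm{gap}(u).\tag{8}$$
Taking $u=x^+$ yields $488B\,\mathrm{gap}(x^+)\le244B\,\mathrm{gap}(x)$. ∎

### B.2 Proof of Remark 1

Here $\lambda_1=\lambda(x)$ and $g_1=\nabla F(x)$. Since $|Gz_1|\le2B$ and $(Gz_1)^2\le2B\psi(z_1)$,
$$F(x+z_1/(2B))\le F(x)+M_1(z_1)/(2B).$$
For $\theta\in[0,1]$, convexity of $F$ and (8) give $M_1(z_1)\le M_1(\theta z^*)\le(-\theta+52B\theta^2)\,\mathrm{gap}(x)$. Take $\theta=1/(104B)$. ∎

### B.3 Proof of Theorem 1

Step 1 of Algorithm 2 enforces Condition $(\rho)$, because $\nu^\pi\ge(1-\gamma)\mu$. Let $u^*$ and $\pi^*$ refer to the perturbed problem.

The map in step 2 is $(\mathcal Tu)_s=\log\sum_a\exp(c_{sa}+\gamma P_{sa}u)$. It is a $\gamma$-contraction in sup norm, and $\log\beta\le\mathcal T0\le\eta$. After step 2, therefore, $\|\mathcal Tu-u\|_\infty\le1$. Since $\mathcal Tu^*-u^*=\log\nu^*$, we obtain $\|u-u^*\|_\infty\le H\log(e/\rho)$. Hence $u^*\in\mathcal U$. Moreover $\sum_a\lambda(u)_{sa}\le e$ at every state, so
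$$\mathrm{gap}(u)\le\log(e/\rho)+eS-1\le4/\rho.$$

By Lemma 4, the final iterate has gap at most $\rho^4/9$. Thus $h=h(\lambda(u),\lambda^*)\le\rho^2/3$, and $\|\lambda(u)-\lambda^*\|_1\le h(2+h)\le\rho^2$. Dividing by $\nu^*_s\ge\rho$ shows that the output $\pi$ satisfies
$$\mathrm{TV}\big(\pi(\cdot|s),\pi^*(\cdot|s)\big)\le\rho\le\omega/H\quad\text{for all }s.\tag{9}$$

Apply Lemma 3 once for this change of policy and twice for the change of $\mu$. This gives $J^*-J(\pi)\le3\Gamma(\omega)$. Lemma 3 and (3) give the bound on $V^*-V^\pi$.

Part 2 follows by substitution. For part 1, the inequality $\log\frac e{\beta\omega}\le\frac1\beta+\frac2{\sqrt\omega}$ implies $\Gamma(\omega)\le4\sqrt\omega/(\beta\min\{1,\eta\})$. Both pass counts use $S\le1/\beta$. ∎

## Appendix C. Stochastic gradients analysis

### C.1 Reductions and concentration

We index pairs by $j=(s,a)$. Since $H\le n$,
$$\mathcal R\ge\frac H{2n}\Big(1+\frac1\eta\Big).\tag{10}$$
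If $n<C_0HL$, Theorem 2 follows from (10) and the trivial bounds $J^*-J(\pi)\le1+L/\eta$ and $\|V^*-V^\pi\|_\infty\le H$. So assume $n\ge C_0HL$. Then $\alpha\le\frac14$.

By (10), $\Gamma(1/N)\lesssim L\mathcal R$. Lemma 3, together with (9) for the empirical model, therefore lets us replace $\mu$ by its perturbation and $\pi_N$ by $\hat\pi$. We do so for the rest of this appendix. Both the true and the empirical model then satisfy Condition $(\rho)$ with $\rho\ge N^{-3}$. Starred symbols refer to the true model, and $\hat\lambda$ is the empirical optimal visitation distribution.

The multiplicative Chernoff bound shows that, for $C_0$ large enough and with probability at least $1-\delta/4$,
$$|\hat q_j/q_j-1|\le C\sqrt{L/n}\le\tfrac12\quad\text{for all }j.\tag{11}$$
Condition on sampled pairs satisfying (11). The next states are then independent, and pair $j$ has $N_j\ge n/2$ of them. By (3), all entries of $u^*$ and $\hat u$ lie in the interval $I=[-HL,\,H(\eta+3L)]$, which has length $W$.

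We use two standard inequalities for $m\ge2$ independent, identically distributed draws.

- The empirical distribution $\hat p$ of a distribution $p$ on $S$ points satisfies $\Pr[\mathrm{KL}(\hat p\|p)>y]\le(m+1)^Se^{-my}$ (Cover and Thomas, 2006, Theorem 11.2.1).
- For variables in $[0,1]$ with unbiased sample variance $\hat\sigma^2$, with probability at least $1-\delta'$ the mean exceeds the sample mean by at most $\sqrt{2\hat\sigma^2\log(2/\delta')/m}+\frac{7\log(2/\delta')}{3(m-1)}$ (Maurer and Pontil, 2009, Theorem 4).

Put $\xi_j=\gamma(\hat P_j-P_j)u^*$ and $\kappa=S\alpha^2$. Note that $WL/n=\alpha^2b$ and $L/(\tau n)=\alpha b$. With probability at least $1-\delta/2$, for all $j$,
$$\mathrm{KL}(\hat P_j\|P_j)\lesssim\frac\kappa H,\qquad|\xi_j|\lesssim\gamma\sqrt{\frac Ln\mathrm{Var}_{\hat P_j}(u^*)}+\alpha^2b.\tag{12}$$

We repeatedly use the law of total variance in the form $\sum_a\pi(a|s)\mathrm{Var}_{P_{sa}}(y)\le\mathrm{Var}_{P_\pi}(y)_s$. We also need the following version of the total-variance argument.

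**Lemma 6.** *Let $Q$ be a stochastic matrix on the states, and let $\nu$ be its discounted visitation distribution from an initial distribution $\mu'$. Suppose that $0\le y\le U$, $w\ge0$, $0\le t\le1/(4U)$, and*
$$y\le w+\gamma Qy+\gamma t\,\mathrm{Var}_Q(y).$$
*Then $\gamma\langle\nu,\mathrm{Var}_Q(y)\rangle\le4U\langle\nu,w\rangle$ and $(1-\gamma)\langle\mu',y\rangle\le2\langle\nu,w\rangle$.*

*Proof.* Let $\Sigma=\gamma\langle\nu,\mathrm{Var}_Q(y)\rangle$. Since $\gamma Q^\top\nu\le\nu$ and $0\le y+\gamma Qy\le2U$,
$$\Sigma\le\langle\nu,y^2-(\gamma Qy)^2\rangle\le2U(\langle\nu,w\rangle+t\Sigma)\le2U\langle\nu,w\rangle+\Sigma/2.$$
This is the first claim. The second follows from $(1-\gamma)\langle\mu',y\rangle=\langle\nu,y-\gamma Qy\rangle\le\langle\nu,w\rangle+t\Sigma$. ∎

### C.2 Proof of Lemma 5

Fix $j=(s,a)$. Let $\hat F_{-j}$ be $\hat F$ with its $j$-th exponential term deleted, and let $\Lambda_j(u)=\tau^{-1}\log(P_je^{\tau u})$. For each $m'$ in the grid $\{0,N^{-5},2N^{-5},\dots,1\}$, choose by a fixed rule
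$$u^{j,m'}\in\arg\min_{u\in I^S}\ \hat F_{-j}(u)+m'\big(\gamma\Lambda_j(u)-u_s\big).$$

This vector is independent of the next states sampled at $j$. For fixed $u$ we have $\mathbb E\exp\big(\tau N_j(\hat P_ju-\Lambda_j(u))\big)=1$. Markov's inequality and a union bound show that, with probability at least $1-\delta/4$,
$$\hat P_ju^{j,m'}\le\Lambda_j(u^{j,m'})+C\alpha b\quad\text{for all }j,m'.$$

Let $m=\hat\lambda_j\in(0,1]$. The convex function $u\mapsto\hat F_{-j}(u)+m(\gamma\hat P_ju-u_s)$ has the same gradient as $\hat F$ at $\hat u$, namely zero. So $\hat u$ minimizes it. Let $m'$ be the grid point nearest to $m$, and put $u'=u^{j,m'}$. Then
$$\begin{aligned}\hat F_{-j}(\hat u)+m(\gamma\hat P_j\hat u-\hat u_s)&\le\hat F_{-j}(u')+m(\gamma\hat P_ju'-u'_s)\\&\le\hat F_{-j}(u')+m(\gamma\Lambda_j(u')-u'_s)+Cm\alpha b\\&\le\hat F_{-j}(\hat u)+m(\gamma\Lambda_j(\hat u)-\hat u_s)+Cm\alpha b+2WN^{-5}.\end{aligned}$$
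The last line uses the optimality of $u'$ and the bound $|\gamma\Lambda_j(u)-u_s|\le W$ on $I^S$.

Since $\tau W\le1$, we have $\Lambda_j(\hat u)\le P_j\hat u+\tau\mathrm{Var}_{P_j}(\hat u)$. Cancelling common terms and dividing by $m$,
$$\gamma(\hat P_j-P_j)\hat u\le\gamma\tau\mathrm{Var}_{P_j}(\hat u)+C\alpha b+2WN^{-5}/\hat\lambda_j.$$
Average over $a$ with weights $\hat\pi(a|s)\le\hat\lambda_j/\rho$. The last term contributes at most $2AWN^{-5}/\rho\le2W/N\le2\alpha b$. ∎

### C.3 Proof of Theorem 2

We work on the event where (11), (12) and the conclusion of Lemma 5 all hold. It has probability at least $1-\delta$.

**Step 1: size of the noise.** We claim that
$$\langle\lambda,\xi^2\rangle\lesssim\alpha^2b^2\tag{13}$$
whenever $\lambda$ is a visitation distribution under $\hat P$, for any policy $\pi$ and any initial distribution.

Put $y=\max I-u^*\in[0,W]^S$. By (2), $y\le b+L+\xi_\pi+\gamma\hat P_\pi y$. By (12) and the AM–GM inequality, $\xi_\pi\le\gamma\tau\mathrm{Var}_{\hat P_\pi}(y)+C\alpha b$. Lemma 6 with $w=Cb$ gives $\gamma\sum_j\lambda_j\mathrm{Var}_{\hat P_j}(u^*)\lesssim Wb$. Squaring the bound on $\xi_j$ in (12) now proves (13).

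**Step 2: a bound at every state.** Apply the upper inequality of (2) to the true model. Apply the lower inequality to the empirical model with policy $\pi^*$. Subtracting,
$$u^*-\hat u\le4L-\xi_{\pi^*}+\gamma\hat P_{\pi^*}(u^*-\hat u).$$
Iterating and using (13) gives $u^*-\hat u\le CH(L+\alpha b)$.

Next, the upper inequality of (2) in the empirical model and Lemma 5 give
$$\hat u\le\eta r_{\hat\pi}+C(L+\alpha b)+\gamma P_{\hat\pi}\hat u+\gamma\tau\mathrm{Var}_{P_{\hat\pi}}(\hat u).$$
Apply Lemma 6 to $y=\hat u+HL$ with $w=Cb$. From any initial state, the last term above has visitation average at most $C\tau Wb=C\alpha b$. Iterating therefore gives $\hat u-\eta V^{\hat\pi}\le CH(L+\alpha b)$. Altogether,
$$u^*-\eta V^{\hat\pi}\le CH(L+\alpha b).\tag{14}$$

Combined with (3), this proves the second assertion of the theorem. Since $0\le\mathrm{KL}(\lambda^\pi\|q)\le L$, it also gives
$$J^*-J(\hat\pi)\lesssim L\big(\sqrt{H/n}+1/\eta\big).$$

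If $n\le HS$, then
$$\sqrt{H/n}+1/\eta\le\eta H/n+2/\eta\le2(\eta+S/\eta)H/n,$$
and the proof is complete. It remains to prove the first branch of $\mathcal R$ when $n\ge HS$, that is, when $\kappa\le L$.

**Step 3: the empirical optimum is close to $\lambda^*$.** Let $\hat\lambda^\pi$ be the visitation distribution of $\pi$ under $\hat P$. The chain rule for geometrically stopped trajectories, data processing, and (12) give
$$\mathrm{KL}(\hat\lambda^\pi\|\lambda^\pi)\le H\max_j\mathrm{KL}(\hat P_j\|P_j)\lesssim\kappa\quad\text{for every }\pi.\tag{15}$$

Put $\zeta=\xi+\log(\hat q/q)$. By (11), the bound (13) also holds for $\zeta$. Substituting $c=\log\lambda^*-Gu^*$ into the empirical objective $\hat J$ gives
$$\eta\hat J(\pi)=(1-\gamma)\langle\mu,u^*\rangle+\langle\hat\lambda^\pi,\zeta\rangle-\mathrm{KL}(\hat\lambda^\pi\|\lambda^*).$$
Let $X=\mathrm{KL}(\hat\lambda\|\lambda^*)$ and $\lambda'=\hat\lambda^{\pi^*}$. From $\hat J(\hat\pi)\ge\hat J(\pi^*)$, (15) and Cauchy–Schwarz,
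$$X\le C\kappa+\langle\hat\lambda-\lambda',\zeta\rangle\le C\kappa+h(\hat\lambda,\lambda')\sqrt{2\langle\hat\lambda+\lambda',\zeta^2\rangle}\lesssim\kappa+(\sqrt X+\sqrt\kappa)\,\alpha b.$$
Hence $X\lesssim\kappa+\alpha^2b^2$.

**Step 4: transfer to the true MDP.** Let $\nu=\nu^{\hat\pi}$, let $\hat\nu$ be the state marginal of $\hat\lambda$, and put $k_s=\mathrm{KL}(\hat\pi(\cdot|s)\|\pi^*(\cdot|s))$. By (1) and the chain rule,
$$\eta(J^*-J(\hat\pi))=\mathrm{KL}(\nu\|\nu^*)+\langle\nu,k\rangle,\qquad\langle\hat\nu,k\rangle\le X.$$

For the first term, we use the scalar inequality $y\log y-y+1\le C(1+\log_+y)(\sqrt y-1)^2$. Since $\nu/\nu^*\le N^3$, it gives $\mathrm{KL}(\nu\|\nu^*)\lesssim Lh^2(\nu,\nu^*)$. By (15) and the triangle inequality through $\hat\nu$, this is $\lesssim L(\kappa+X)$.

For the second term, $\pi^*(a|s)\ge\lambda^*_{sa}$ implies
$$k\le-(\log\lambda^*)_{\hat\pi}\le L-\eta r_{\hat\pi}+u^*-\gamma P_{\hat\pi}u^*.$$
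By (14), the vector $y=(I-\gamma P_{\hat\pi})^{-1}k$ therefore satisfies $0\le y\le U:=CH(L+\alpha b)$.

Put $h_j=h(P_j,\hat P_j)$. Center $y$ at $\hat P_jy$, and write $p-\hat p=2\sqrt{\hat p}(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2$. Cauchy–Schwarz gives
$$(P_j-\hat P_j)y\le2h_j\sqrt{\mathrm{Var}_{\hat P_j}(y)}+Uh_j^2\le\frac{\mathrm{Var}_{\hat P_j}(y)}{4U}+5Uh_j^2.$$
As $y=k+\gamma P_{\hat\pi}y$, Lemma 6 applies with $Q=\hat P_{\hat\pi}$ and $w=k+5U\max_jh_j^2$. With (12), it yields
$$\langle\nu,k\rangle=(1-\gamma)\langle\mu,y\rangle\lesssim X+(L+\alpha b)\kappa.$$

Finally, $\alpha b\kappa\le\alpha^2b^2+L\kappa$ because $\kappa\le L$. Therefore
$$\eta(J^*-J(\hat\pi))\lesssim L(\kappa+\alpha^2b^2)=L^2\frac Hn(S+b^2)\lesssim L^4\frac Hn(S+\eta^2).\qquad∎$$

## Appendix D. Proof of Theorem 3

Put $\varsigma=H/n\le1$. We prove two lower bounds on the worst-case expected loss, up to absolute constants:
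$$\text{(I)}\quad\eta^{-1}\min\{1,S\varsigma\},\qquad\qquad\text{(II)}\quad\min\{\eta\varsigma,\sqrt\varsigma\}.$$

These suffice, by three cases.

- If $\eta\sqrt\varsigma\ge1$, then $\mathcal R\le2\sqrt\varsigma$, and (II) applies.
- If $\eta\sqrt\varsigma<1$ and $S\varsigma\ge1$, then $\mathcal R\le2/\eta$, and (I) applies.
- Otherwise $\mathcal R$ is at most the sum of (I) and (II).

For $\eta<1$, (I) implies (II). So we prove (II) only for $\eta\ge1$.

Each construction uses at most $S-1$ states and sets $q=\beta$ on their pairs. The remaining states are absorbing and unreachable, and they share the rest of $q$ equally. Assumption 2 then holds, and
$$J(\pi)=\langle\lambda^\pi,r\rangle+\eta^{-1}\big(\mathrm{Ent}(\lambda^\pi)+\log\beta\big),$$
where $\mathrm{Ent}$ is Shannon entropy.

The actions are called $+$ and $-$. They have identical effects except at designated decision states. At all other states the uniform action distribution is best, so we may assume that the learner uses it.

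### D.1 Learning the state distribution: bound (I)

Let $k=\lfloor(S-2)/3\rfloor\ge S/7$ and $\Delta^2=\min\{1,k\varsigma\}/12$. Draw $\theta$ uniformly from $\{\pm1\}^k$. All rewards are zero. The states are a hub, decision states $d_1,\dots,d_k$, and absorbing states $z_{i,\pm}$.

- The initial distribution gives mass $1/2$ to the hub and $1/(2k)$ to each $d_i$.
- The hub stays put with probability $\gamma$. It moves to $z_{i,\pm}$ with probability $(1-\gamma)(1\pm\theta_i\Delta)/(2k)$.
- Action $\pm$ at $d_i$ leads to $z_{i,\pm}$.

Write $\pi(\pm|d_i)=(1\pm x_i)/2$ and $M=\gamma/(1+\gamma)\in[\frac13,\frac12]$. The flow equations give
$$\nu^\pi(d_i)=\frac{1-\gamma}{2k},\qquad\nu^\pi(z_{i,\pm})=\frac{\gamma+M\pm(\gamma x_i+M\theta_i\Delta)}{4k}.$$

Let $\chi(x)=\mathrm{KL}(\mathrm{Ber}(\frac{1+x}2)\|\mathrm{Ber}(\frac12))$. This function is even and satisfies $x^2/2\le\chi(x)\le x^2$. We have $J(\pi)=\text{const}-\frac1{2k\eta}\sum_if(\theta_ix_i)$, where
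$$f(x)=(1-\gamma)\chi(x)+(\gamma+M)\,\chi\Big(\frac{\gamma x+M\Delta}{\gamma+M}\Big).$$
For $x\ge0$ we have $f(x)\ge M^2\Delta^2/3$. On the other hand,
$$f(-M\Delta/\gamma)\le(1-\gamma)M^2\Delta^2/\gamma^2\le M^2\Delta^2/8.$$
So each index with $\theta_ix_i\ge0$ adds at least $M^2\Delta^2/(10k\eta)$ to the loss.

Flipping $\theta_i$ changes the law of the data by KL divergence
$$\frac{2n}{Hk}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{6n\Delta^2}{Hk}\le\frac12.$$
By Pinsker's inequality, the two laws are within total variation $1/2$. Hence $\Pr[\theta_ix_i\ge0]\ge1/4$. Summing over $i$, as in Assouad's method, the expected loss is at least $M^2\Delta^2/(40\eta)$. This proves (I).

### D.2 Learning the return: bound (II)

Let $\eta\ge1$ and $\Delta^2=\varsigma/336$. Draw $\theta$ uniformly from $\{\pm1\}$. The process starts at a decision state, where action $\pm$ leads to $y_\pm$. State $y_\pm$ has reward 1, and all other rewards are zero. From $y_\pm$ the process moves to an absorbing state $z$ with probability
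$$p_\pm=\frac{1-\gamma}\gamma\cdot\frac{1\mp\theta\Delta}{1\pm\theta\Delta},$$
and otherwise stays put. This self-loop gadget is adapted from Azar et al. (2013).

If the initial action probabilities are $(1\pm x)/2$, then
$$\nu^\pi(y_\pm)=\gamma(1\pm x)(1\pm\theta\Delta)/4,\qquad\nu^\pi(z)=\gamma(1-\theta x\Delta)/2.$$
Hence $J(\pi)=f(\theta x)$ for a concave function $f$. Differentiating,
$$f'(0)=\frac{\gamma\Delta}2+\frac\gamma\eta\left[\frac\Delta2\log2-\frac{(1+\Delta)\log(1+\Delta)-(1-\Delta)\log(1-\Delta)}4\right].$$
The numerator of the last fraction is at most $2\Delta$. Since $\eta\ge1$, we get $f'(0)\ge\frac{\gamma\Delta}2\log2\ge0.3\Delta$.

For $|x|\le\frac12$, each positive coordinate of $\lambda^\pi$ is affine in $x$ and has logarithmic derivative at most 2 in absolute value. So $f''\ge-4/\eta$ on that interval. At $x_0=\min\{1,\eta\Delta\}/20$ this gives
$$f(x_0)-f(0)\ge0.3\Delta x_0-2x_0^2/\eta\ge\min\{\Delta,\eta\Delta^2\}/100.$$
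By concavity, $f(\theta x)\le f(0)$ whenever $\theta x\le0$. On that event the learner loses at least the amount above.

Since $\Delta\le\frac14$, we have
$$0.6\,\frac{1-\gamma}\gamma\le p_\pm\le0.19,\qquad|p_+-p_-|\le4.27\,\Delta\,\frac{1-\gamma}\gamma.$$
The bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}$ shows that each sample at $y_\pm$ contributes divergence at most $42\Delta^2/H$. There are four such pairs, so the two laws of the data are within KL divergence $168n\Delta^2/H=\frac12$. As before, $\Pr[\theta x\le0]\ge1/4$. This proves (II) and the theorem. ∎
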